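\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{\it Theorem}
\newtheorem{proposition}{\it Proposition}
\newtheorem{rem}{\it Remark}
\newtheorem{lemma}{\it Lemma}
\newtheorem{example}{\it Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\ER}{{\rm ER}}
\newcommand{\Tc}{T_{\rm c}}

\begin{document}

\title{Information Centrality Determines the Worst-Case Decision Delay in Normal Networks of Evidence Accumulators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper studies sequential two-alternative decisions in a network of $n$ coupled drift-diffusion models with drift $\pm\beta$ and noise intensity $\sigma$. A unit decides when its own state reaches a symmetric threshold, which may vary in time. We compare its smallest mean decision time with that of the optimal centralized test at the same error rate. The supremum of the difference, over all signal strengths and error rates, is finite if and only if the communication digraph is balanced and strongly connected. It then equals $n/(\sigma^2\mu)$, where $\mu$ is the certainty index of the unit. If the Laplacian is also normal, as it is for undirected graphs, this delay orders the units exactly as information centrality does. For such graphs we further determine the whole speed-accuracy curve of each unit: it is given by Wald's formula, evaluated with the variance of the unit's state, up to an additive error of $9\sigma^2/\beta^2$. The error bound does not depend on the graph, its order or the error rate, and it is optimal apart from the numerical constant.
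\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{I}{n} a group of sensors or animals that share noisy evidence, each member must decide both what to choose and when to stop deliberating. For an isolated decision maker the tradeoff between speed and accuracy is completely understood. Evidence follows a drift-diffusion model (DDM), stopping at a threshold implements the Sequential Probability Ratio Test (SPRT), and Wald's formula gives the mean decision time at each error rate \cite{Wald45,Shiryaev78,Bogacz06}. This paper asks what replaces that formula for a member of a network, and how the answer depends on the member's location.

Poulakakis, Scardovi and Leonard \cite{PSL12} approached the role of location through the variance of each unit in a network of coupled DDMs. They defined a \emph{certainty index} from the long-run excess of this variance over its smallest possible value. For strongly connected digraphs with normal Laplacian, they proved that the index orders the units as does the information centrality of Stephenson and Zelen \cite{SZ89}. With Young, they extended the ordering to balanced digraphs through a directed notion of effective resistance, and showed that balance is necessary for the excess variance to stay bounded \cite{PYSL16}. A motivation for this work was that the most certain units should be the best decision makers. The variance settles this point when the decision is requested at a prescribed time. In the \emph{free-response} setting, however, each unit chooses its own time. Its performance is then a first-passage functional of a process that is not Markov, and it depends on the temporal correlations of that process.

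Srivastava and Leonard \cite{SL14} studied the free-response problem on undirected graphs. They approximated each unit by a two-dimensional model calibrated by the certainty index, derived partial differential equations and bounds for that model, and fitted threshold corrections to numerical data. For related discrete-time schemes, Braca \emph{et al.} \cite{Braca10} proved asymptotic optimality for weak signals, and Sahu and Kar \cite{SK16} bounded the asymptotic ratio of distributed to centralized decision times in terms of network connectivity. Li and Wang \cite{LW16} proved that the difference of these times remains bounded as the error rates vanish. These results do not identify the difference. Exact agent-dependent losses have recently been obtained for decisions taken at a fixed large time, both for Gaussian social learning \cite{Scala26} and for the best strategy allowed by hop distances \cite{Carpentiero26}, but they do not involve a stopping rule.

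The present work treats the free-response problem for the coupled DDMs themselves, at every error rate. Each unit applies a symmetric, possibly time-varying threshold to its own state. Our first result is that Wald's formula survives in a network, provided that the variance of an isolated DDM is replaced by the variance of the unit. The formula is an upper bound on the optimal mean decision time in every balanced digraph. In strongly connected digraphs with normal Laplacian it is also a lower bound, up to an additive term that does not depend on the network. Our second result is an identity. In a balanced strongly connected digraph, the worst-case delay of a unit relative to the centralized SPRT \emph{equals} the inverse of its certainty index, multiplied by $n/\sigma^2$. In every other digraph it is infinite. For normal Laplacians, the same quantity governs constant thresholds up to a network-independent additive term.

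The upper bound comes from a form of Wald's information inequality that runs in the reverse direction, which we derive from Pr\'ekopa's theorem \cite{Prekopa73}. It is applied to a threshold designed so that the reliability of a decision does not depend on when the decision is made. The step-by-step design resembles Anulova's construction of a boundary with a prescribed first-passage distribution \cite{Anulova81}. The lower bounds rely on classical Gaussian inequalities and on a maximum principle in the mirror graph.

Section \ref{sec:model} describes the model and collects its basic properties. Section \ref{sec:main} states and proves the main results. Section \ref{sec:constant} treats constant thresholds, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

This section recalls the network of \cite{PSL12} and defines the decision problem faced by each of its units.

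\subsection{Networks of Coupled DDMs}

Let ${\cal G}$ be a digraph with nodes $v_1,\ldots,v_n$, $n\geq2$, and weights $\alpha_{kj}\geq0$. Its Laplacian $L$ acts by $(Lx)_k=\sum_j\alpha_{kj}(x_k-x_j)$. The digraph is \emph{balanced} if ${\bf 1}_n^{\rm T}L=0$. In that case $\hat L:=(L+L^{\rm T})/2$ is the Laplacian of an undirected graph, the \emph{mirror} of ${\cal G}$. We call ${\cal G}$ \emph{normal} if it is strongly connected and $LL^{\rm T}=L^{\rm T}L$. Normal digraphs are balanced, and connected undirected graphs are normal.

The vector of accumulated evidence evolves according to
\begin{equation}\label{eq:sde}
dx=(\pm\beta{\bf 1}_n-Lx)\,dt+\sigma\,dW,\qquad x(0)=0,
\end{equation}
where $\beta,\sigma>0$ and $W$ is a standard $n$-dimensional Wiener process. The task is to identify the sign of the drift. We write $\PP_\pm$ and $\E_\pm$ for the two laws and their expectations, and omit the subscript when it makes no difference. As in \cite{SL14}, units continue to follow \eqref{eq:sde} after they have decided.

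Fix a node $v_k$, and set $X_t:=x_k(t)$ and $V(t):=\Var(X_t)$. If ${\cal G}$ is balanced and strongly connected, the certainty index \cite{PSL12,PYSL16} is defined by
\begin{equation}\label{eq:mu}
\frac{1}{\mu(v_k)}:=\lim_{t\to\infty}\Big(V(t)-\frac{\sigma^2t}{n}\Big).
\end{equation}
For normal ${\cal G}$, it is proved in \cite[Theorem 1 and Lemma 4]{PSL12} that
\begin{equation}\label{eq:psl}
\frac{1}{\mu(v_k)}=\frac{\sigma^2}{2}\hat L^\#_{kk}
=\frac{\sigma^2}{2}\Big(\frac{1}{\hat\kappa_{\rm info}(v_k)}-\frac{\hat K_{\rm f}}{n^2}\Big).
\end{equation}
Here $\hat L^\#$ is the group inverse of $\hat L$. In terms of the effective resistances $\hat r_{ij}$ of the mirror, $\hat\kappa_{\rm info}(v_k)=n/\sum_j\hat r_{kj}$ is the information centrality and $\hat K_{\rm f}=\sum_{i<j}\hat r_{ij}$ is the Kirchhoff index.

\subsection{Free-Response Decisions}

A \emph{threshold} is a continuous function $b:[0,\infty)\to[0,\infty)$ with $b(0)>0$. It determines a decision time and, when that time is finite, a decision:
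\begin{equation}\nonumber
\tau=\tau_b:=\inf\{t:|X_t|\geq b(t)\},\qquad D:={\rm sign}\,X_\tau .
\end{equation}
Since $\tau=t$ forces $|X_t|=b(t)$, we have $\PP(\tau=t)=0$ for each finite $t$. In particular $X_\tau\neq0$ almost surely, because $X_\tau=0$ is possible only at the first zero of $b$. By symmetry, the law of $\tau$ is the same under both hypotheses, and the error rate is $\ER(b):=\PP_+(D=-1)=\PP_-(D=1)$. The \emph{speed-accuracy curve} of $v_k$ is
\begin{equation}\nonumber
T_k(\beta,p):=\inf\{\E\tau_b:\ \ER(b)\leq p\},\qquad 0<p<1/2 .
\end{equation}

A center that observes the whole network has likelihood ratio $d\PP_+/d\PP_-=e^{2\beta U_t}$ at time $t$, where
\begin{equation}\label{eq:U}
U_t:=\frac{1}{\sigma^2}{\bf 1}_n^{\rm T}\Big(x(t)+\int_0^tLx(s)\,ds\Big)=\pm\frac{n\beta t}{\sigma^2}+\frac{{\bf 1}_n^{\rm T}W(t)}{\sigma}.
\end{equation}
Its optimal test is the SPRT, whose mean decision time at error rate $p$ is \cite{Wald45,Shiryaev78}
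\begin{equation}\label{eq:wald}
\Tc(\beta,p):=\frac{\sigma^2d(p)}{2n\beta^2},\qquad d(p):=(1-2p)\log\frac{1-p}{p}.
\end{equation}
Hence $T_k\geq\Tc$. We define the \emph{worst-case decision delay} of $v_k$ as
\begin{equation}\nonumber
\Delta(v_k):=\sup_{\beta>0,\ 0<p<1/2}\big[T_k(\beta,p)-\Tc(\beta,p)\big].
\end{equation}

\subsection{Notation and Basic Properties}

Let ${\bf q}_k$ be the $k$-th coordinate vector. Then $\pi_t:=e^{-L^{\rm T}t}{\bf q}_k$ is a probability vector, and
\begin{equation}\label{eq:Z}
X_t=\pm\beta t+Z_t,\qquad Z_t=\sigma\int_0^t\pi_{t-s}^{\rm T}\,dW(s).
\end{equation}
We write $R(s,t):=\Cov(Z_s,Z_t)$, and
\begin{equation}\nonumber
\rho(t):=t^2/V(t),\qquad\rho(0):=0 .
\end{equation}
Throughout, $G$ is a standard normal variable, $\Phi$ is its distribution function, $Q:=1-\Phi$, and $y_+:=\max(y,0)$. For a standard Wiener process $B$ and $\gamma>0$, recall that $\sup_t(\sigma B_t-\gamma t)$ is exponentially distributed with mean $\sigma^2/(2\gamma)$.

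The following lemma contains all that we need about the graph. The dichotomy in part (ii) is that of \cite{PYSL16}.

\begin{lemma}\label{lem:graph}
Consider \eqref{eq:sde} on a digraph ${\cal G}$.
\begin{enumerate}[(i)]
\item We have $R\geq0$ and $\sigma^2/n\leq V'\leq\sigma^2$. If ${\cal G}$ is balanced, then $V$ is concave, and $\rho$ is convex and strictly increasing.
\item If ${\cal G}$ is balanced and strongly connected, then $t-\sigma^2\rho(t)/n$ is at most $n/(\sigma^2\mu(v_k))$, and it tends to this value as $t\to\infty$. Otherwise $\lim_{t\to\infty}\rho(t)/t<n/\sigma^2$.
\item If ${\cal G}$ is normal, then $V(t)/t$ is convex and nonincreasing, and for $0\leq s<t$,
\begin{equation}\label{eq:normal}
R(s,t)\leq\frac{s}{t}V(t),\qquad\Var(Z_t-Z_s)\leq\sigma^2(t-s).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) For $s\leq t$ we have $R(s,t)=\sigma^2\int_0^s\pi_r^{\rm T}\pi_{r+t-s}\,dr$, and $V'(t)=\sigma^2\|\pi_t\|^2$. This gives the first assertions. If ${\cal G}$ is balanced, then $V''=-2\sigma^2\pi_t^{\rm T}\hat L\pi_t\leq0$. Thus $t/V(t)$ is nondecreasing and $\rho$ is strictly increasing. The function $t^2/y$ is jointly convex and decreasing in $y>0$, so $\rho$ is convex.

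(ii) In the balanced strongly connected case, $\pi_t\to{\bf 1}_n/n$ exponentially fast. Hence $g(t):=nV(t)/\sigma^2-t$ increases to the finite limit $n/(\sigma^2\mu(v_k))$. The claim follows from $t-\sigma^2\rho(t)/n=tg(t)/(t+g(t))$.

In any digraph, $\pi_t$ converges to a probability vector $\pi_\infty$ with $\pi_\infty^{\rm T}L=0$, and $\rho(t)/t\to1/(\sigma^2\|\pi_\infty\|^2)$. This limit is below $n/\sigma^2$ unless $\pi_\infty$ is uniform. If $\pi_\infty$ is uniform, then ${\cal G}$ is balanced and every node is reachable from $v_k$, which implies strong connectivity.

(iii) Let $u^{(m)}$ be orthonormal eigenvectors of $L$ with eigenvalues $\lambda_m$, where $\lambda_1=0$. Put $a_m:={\rm Re}\,\lambda_m$ and $w_m:=|u_k^{(m)}|^2$. Then $V(t)/t=\sigma^2\sum_mw_m\int_0^1e^{-2a_mtr}dr$ is convex and nonincreasing. Moreover,
\begin{equation}\nonumber
R(s,t)=\sigma^2\sum_mw_m{\rm Re}\big(e^{-\lambda_m(t-s)}\big)\int_0^se^{-2a_mr}dr
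\leq\frac{\sigma^2s}{n}+\sigma^2\sum_{m\geq2}w_me^{-a_mt}\frac{\sinh(a_ms)}{a_m}.
\end{equation}
The right side is convex in $s$, vanishes at $s=0$, and equals $V(t)$ at $s=t$. This proves the first inequality in \eqref{eq:normal}.

For the second, put $h=t-s$ and $H:=\hat L^\#=\sum_{m\geq2}a_m^{-1}u^{(m)}u^{(m)*}$. Then
\begin{align*}
\frac{\Var(Z_t-Z_s)}{\sigma^2}
&\leq\int_0^h\|\pi_r\|^2dr+\int_0^\infty\|\pi_{r+h}-\pi_r\|^2dr\\
&=\frac hn+\sum_{m\geq2}w_m\frac{1-{\rm Re}\,e^{-\lambda_mh}}{a_m}
=\frac hn+\big[(I_n-e^{-Lh})H\big]_{kk}\\
&=\frac hn+\int_0^h\sum_i\pi_r(i)\,(LH)_{ik}\,dr .
\end{align*}
For $i\neq j$, the vector $\varphi=H({\bf q}_i-{\bf q}_j)$ solves $\hat L\varphi={\bf q}_i-{\bf q}_j$. By the maximum principle in the connected mirror graph, its largest entry is the $i$-th. Therefore
\begin{equation}\nonumber
(LH)_{ik}=\sum_j\alpha_{ij}(H_{ik}-H_{jk})\leq\sum_j\alpha_{ij}(H_{ii}-H_{ji})=(LH)_{ii}.
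\end{equation}
Finally, $(LH)_{ii}=\sum_{m\geq2}|u_i^{(m)}|^2\lambda_m/a_m$ is real, so it equals its real part $1-1/n$.
\end{IEEEproof}

We also use four classical facts about Gaussian measures.

\begin{proposition}\label{prop:gauss}
The Gaussian vectors and processes below may have arbitrary means. The processes are continuous and indexed by compact sets.
\begin{enumerate}[(i)]
\item (Pr\'ekopa \cite{Prekopa73}) If $Y$ is a Gaussian vector and $C$ is a convex Borel set, then $y\mapsto\PP(Y+y\in C)$ is log-concave.
\item (Pitt \cite{Pitt82}) A Gaussian vector with nonnegative covariances is \emph{associated}: bounded nondecreasing functions of it are nonnegatively correlated. Association is preserved by nondecreasing maps and by limits in distribution \cite{EPW67}.
\item (Sudakov and Fernique; see \cite[Theorem 2.2.3]{AT07}) If two Gaussian processes satisfy $\E Y_s=\E Y'_s$ and $\Var(Y_s-Y_t)\leq\Var(Y'_s-Y'_t)$ for all $s,t$, then $\E\max Y\leq\E\max Y'$.
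\item (Gaussian isoperimetry \cite{Borell75}) Let $M$ be the maximum of a Gaussian process with variances at most $v$. If $\PP(M\leq y)\geq\Phi(z)$, then $\PP(M\leq y+h\sqrt v)\geq\Phi(z+h)$ for all $h\geq0$.
\end{enumerate}
\end{proposition}

\section{Decision Delay as a Centrality Measure}
\label{sec:main}

This section relates the speed-accuracy curve of a node to its variance, and through the variance to its location in the graph.

\subsection{Motivation}

For a single DDM with variance $V(t)$ proportional to $t$, Wald's formula \eqref{eq:wald} says that the mean decision time solves $2\beta^2t^2/V(t)=d(p)$. The same equation makes sense at any node of a balanced digraph. By Lemma \ref{lem:graph}(i) it has a unique positive solution $\bar T_k=\bar T_k(\beta,p)$:
\begin{equation}\label{eq:waldtime}
\frac{2\beta^2\,\bar T_k^{\,2}}{\Var\big(x_k(\bar T_k)\big)}=(1-2p)\log\frac{1-p}{p}.
\end{equation}
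Wald's derivation does not apply here, since $X_t$ is not a sufficient statistic and $Z$ is not a martingale. Indeed, \eqref{eq:waldtime} ignores temporal correlations altogether. A directed ring with weights $2\alpha$ and an undirected ring with weights $\alpha$ have the same variances, although fluctuations travel around the first ring and merely diffuse in the second. The results below bound the effect that such differences can have on the optimal decision time.

\subsection{Main Results: Speed, Accuracy and Information Centrality}

\begin{theorem}\label{thm:curve}
Let $v_k$ be a node of ${\cal G}$, and let $\beta>0$ and $0<p<1/2$.
\begin{enumerate}[(i)]
\item If ${\cal G}$ is balanced, then $T_k(\beta,p)\leq\bar T_k(\beta,p)$.
\item If ${\cal G}$ is normal, then
\begin{equation}\label{eq:curve}
\bar T_k(\beta,p)-\frac{9\sigma^2}{\beta^2}\ \leq\ T_k(\beta,p)\ \leq\ \bar T_k(\beta,p).
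\end{equation}
\end{enumerate}
The constant $9$ in (ii) cannot be replaced by any number smaller than $1/2$, even within the class of weighted complete graphs.
\end{theorem}

\begin{theorem}\label{thm:delay}
Let $v_k$ be a node of an arbitrary digraph ${\cal G}$. Then $\Delta(v_k)$ is finite if and only if ${\cal G}$ is balanced and strongly connected, and in that case
\begin{equation}\label{eq:delay}
\Delta(v_k)=\frac{n}{\sigma^2\mu(v_k)} .
\end{equation}
If ${\cal G}$ is normal, then
\begin{equation}\label{eq:delayinfo}
\Delta(v_k)=\frac n2\Big(\frac{1}{\hat\kappa_{\rm info}(v_k)}-\frac{\hat K_{\rm f}}{n^2}\Big),
\end{equation}
so that $\Delta(v_k)\leq\Delta(v_j)$ if and only if $\hat\kappa_{\rm info}(v_k)\geq\hat\kappa_{\rm info}(v_j)$.
\end{theorem}

\begin{rem}
For normal ${\cal G}$, \eqref{eq:psl} gives $\Delta(v_k)=n\hat L^\#_{kk}/2$. This is half the mean time that the random walk with generator $-\hat L$ needs to hit $v_k$ from a uniformly chosen node \cite[Ch.~2]{AF02}. Differences of delays are particularly simple: $\Delta(v_k)-\Delta(v_j)=\frac12\sum_i(\hat r_{ki}-\hat r_{ji})$.
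\end{rem}

\begin{rem}
Since $\bar T_k\leq\sigma^2d(p)/(2\beta^2)$, the lower bound in \eqref{eq:curve} is informative only at very small error rates, with $d(p)>18$. At moderate error rates the useful statement for a balanced strongly connected digraph is $\Tc\leq T_k\leq\bar T_k\leq\Tc+\Delta(v_k)$.
\end{rem}

The inequalities of Theorem \ref{thm:curve} are proved in Sections \ref{subsec:upper} and \ref{subsec:lower}, and Theorem \ref{thm:delay} is proved in Section \ref{subsec:delay}. The statement about the constant is proved in the Appendix.

\subsection{Proof of the Upper Bound}
\label{subsec:upper}

We begin with an inequality for a single convex event. It bounds from below the log-likelihood ratio conveyed by the fact that the event has occurred.

\begin{lemma}\label{lem:cell}
Let ${\cal G}$ be any digraph and $0<s_1<\cdots<s_j=t$. Let $K=\{(X_{s_1},\ldots,X_{s_j})\in C\}$ have positive probability, where $C$ is a convex Borel set. Put $\Gamma(K):=\E_+[X_t\,|\,K]-\E_-[X_t\,|\,K]$. Then
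\begin{equation}\label{eq:cell}
2\beta^2\rho(t)+2\beta\,\E_+\Big[U_t-\frac{n\beta t}{\sigma^2}\,\Big|\,K\Big]
\leq\log\frac{\PP_+(K)}{\PP_-(K)}+\frac{2\beta t}{V(t)}\Gamma(K).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $c=t/V(t)$ and $Y=U_t-cX_t$. By \eqref{eq:U} and \eqref{eq:Z}, $\Var(U_t)=nt/\sigma^2$ and $\Cov(U_t,X_t)=t$. Hence $\Var(Y)=nt/\sigma^2-\rho(t)$.

Tilting $\PP_+$ by $e^{\omega Y}$ translates the Gaussian vector $(X_{s_1},\ldots,X_{s_j})$ by $\omega$ times a fixed vector. By Proposition \ref{prop:gauss}(i), the function $\log\E_+[e^{\omega Y}|K]-\omega^2\Var(Y)/2$ is therefore concave in $\omega$. Comparing it at $\omega=-2\beta$ with its tangent at zero gives
\begin{equation}\nonumber
\log\E_+[e^{-2\beta Y}|K]\leq-2\beta\E_+[U_t|K]+2\beta c\,\E_+[X_t|K]+2\beta^2\Big(\frac{nt}{\sigma^2}-\rho(t)\Big).
\end{equation}
On the other hand, a change of measure followed by Jensen's inequality gives
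\begin{equation}\nonumber
\E_+[e^{-2\beta Y}|K]=\frac{\PP_-(K)}{\PP_+(K)}\E_-[e^{2\beta cX_t}|K]
\geq\frac{\PP_-(K)}{\PP_+(K)}e^{2\beta c\,\E_-[X_t|K]} .
\end{equation}
The two estimates combine to \eqref{eq:cell}.
\end{IEEEproof}

When \eqref{eq:cell} is averaged over the outcomes of a stopping rule, the second term on the left disappears. We now design a rule for which the likelihood ratio is the same at all decision times and the terms $\Gamma(K)$ are negligible.

\begin{proposition}\label{prop:upper}
For any digraph, any $\beta>0$ and any $0<p<1/2$,
\begin{equation}\nonumber
\inf\big\{2\beta^2\,\E\rho(\tau_b):\ \ER(b)\leq p\big\}\leq d(p).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix $p'\in(0,p)$, and put $r=(1-p')/p'$ and $\nu=\PP_+-r\PP_-$. Fix also a horizon $T$ and a mesh $\delta=T/N$.

\emph{Step 1: a rule on a grid.} Let $s_0=0$ and let $S_0$ be the sure event. For $j=1,\ldots,N$ in turn, define
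\begin{equation}\nonumber
F_j(t,y):=\nu\big(S_{j-1}\cap\{X_t\geq y\}\big).
\end{equation}
This function is continuous for $t>0$ and vanishes at $y=\infty$.
\begin{itemize}
\item If $F_j(j\delta,0)<0$, let $s_j=j\delta$, and let $b_j\in(0,\infty]$ be the smallest positive zero of $F_j(s_j,\cdot)$.
\item Otherwise, choose $s_j\in(s_{j-1},j\delta]$ with $F_j(s_j,0)=0$, let $b_j=0$, and make this step the last.
\end{itemize}
In both cases set
\begin{equation}\nonumber
K_j=S_{j-1}\cap\{X_{s_j}\geq b_j\},\quad K_j'=S_{j-1}\cap\{X_{s_j}\leq-b_j\},\quad S_j=S_{j-1}\cap\{|X_{s_j}|<b_j\}.
\end{equation}
After a step of the first kind,
\begin{equation}\label{eq:invariant}
\nu\big(S_j\cap\{X_{s_j}\geq y\}\big)\leq0\quad\mbox{for all }y\geq0,
\end{equation}
with strict inequality at $y=0$. Indeed, the left side equals $F_j(s_j,y)<0$ for $0\leq y<b_j$, and it vanishes for $y\geq b_j$. It follows that $F_j(t,0)$ has a negative limit as $t\downarrow s_{j-1}$; for $j=1$ this limit is $(1-r)/2$. Thus the time required in a step of the second kind exists.

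Let $J$ be the index of the last step. Either $S_J$ is empty or $s_J=T$. The events $K_j$, $K_j'$ $(j\leq J)$ and $S_J$ partition the sample space up to null sets, and each of them is convex in the sense of Lemma \ref{lem:cell}. Let $\tau=s_j$ on $K_j\cup K_j'$ and $\tau=T$ on $S_J$, and decide by the sign of $X_\tau$. By construction and symmetry,
\begin{equation}\label{eq:calibrated}
\PP_+(K_j)=r\PP_-(K_j)=r\PP_+(K_j').
\end{equation}
Put $q_T:=\PP_+(X_T<0)\leq e^{-\beta^2T/(2\sigma^2)}$. By \eqref{eq:calibrated}, the error rate of this rule is at most $p'+q_T$. By \eqref{eq:invariant} with $y=0$, we have $\PP_+(S_J)\leq(1+r)q_T$.

\emph{Step 2: summation.} Multiply \eqref{eq:cell} by $\PP_+(K)$ and sum over the events of the partition that have positive probability. The process $U_t-n\beta t/\sigma^2$ is a $\PP_+$-martingale and $\tau$ is a bounded stopping time, so the second term on the left sums to zero.

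The logarithm equals $\log r$ for $K_j$, $-\log r$ for $K_j'$, and $0$ for the symmetric event $S_J$. By \eqref{eq:calibrated}, these terms contribute at most $(1-2p')\log r=d(p')$. Symmetry also gives $\Gamma(K_j')=\Gamma(K_j)$ and $\Gamma(S_J)=2\E_+[X_T|S_J]$. Since $t/V(t)\leq n/\sigma^2$, we obtain
\begin{equation}\label{eq:sum}
2\beta^2\E\rho(\tau)\leq d(p')+\frac{4n\beta}{\sigma^2}\Big(\sum_j\PP_+(K_j)\,\Gamma(K_j)_++\E_+\big[|X_T|;S_J\big]\Big).
\end{equation}
The last expectation is at most $[(\beta^2T^2+\sigma^2T)(1+r)q_T]^{1/2}$. It tends to zero as $T\to\infty$, uniformly in $\delta$.

\emph{Step 3: the sum in \eqref{eq:sum} tends to zero as $\delta\to0$, for fixed $T$.} No regularity of the sequence $b_j$ is available, so we use \eqref{eq:invariant} instead. By \eqref{eq:calibrated},
\begin{equation}\nonumber
\PP_+(K_j)\Gamma(K_j)=\int_{S_{j-1}}(X_{s_j}-b_j)_+\,d\nu .
\end{equation}
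Integrating \eqref{eq:invariant} for step $j-1$ over $y\geq b_j$ gives $\int_{S_{j-1}}(X_{s_{j-1}}-b_j)_+\,d\nu\leq0$; for $j=1$ this integral is zero. Put $\xi_j=X_{s_j}-X_{s_{j-1}}$ and $A_j=S_{j-1}\cap\{X_{s_{j-1}}\geq b_j\}$. On $S_{j-1}$ the two integrands differ by at most $|\xi_j|$, and both vanish outside $K_j\cup A_j$. Hence
\begin{equation}\label{eq:overshoot}
\PP_+(K_j)\Gamma(K_j)_+\leq\E_+\big[|\xi_j|;K_j\cup A_j\big]+r\,\E_-\big[|\xi_j|;K_j\cup A_j\big].
\end{equation}

Work under either hypothesis, and let $h=s_j-s_{j-1}\leq\delta$. Given the path of $x$ up to time $s_{j-1}$, the increment $\xi_j$ is Gaussian. Its variance is $V(h)\geq\sigma^2h/n$ and its mean is $O(h(1+\|x(s_{j-1})\|))$. For small $\delta$, the conditional probability that $\xi_j\geq0$ is therefore at least $1/3$ whenever $\|x(s_{j-1})\|\leq\delta^{-1/4}$. Since $A_j\cap\{\xi_j\geq0\}\subset K_j$ and the $K_j$ are disjoint,
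\begin{equation}\nonumber
\sum_j\PP_\pm(A_j)\leq3+\sum_j\PP_\pm\big(\|x(s_{j-1})\|>\delta^{-1/4}\big)=3+o(1).
\end{equation}
The last equality follows from Gaussian tail bounds, as there are at most $T/\delta$ terms. Each $\xi_j$ is Gaussian with second moment $O(\delta)$. In the same way, therefore,
\begin{equation}\nonumber
\sum_j\E_\pm\big[|\xi_j|;K_j\cup A_j\big]\leq(4+o(1))\delta^{1/3}+\sum_j\E_\pm\big[|\xi_j|;|\xi_j|>\delta^{1/3}\big]\to0 .
\end{equation}
With \eqref{eq:overshoot}, this proves the claim. Given $\varepsilon>0$, we may now take $T$ large and then $\delta$ small. The resulting grid rule has error rate strictly below $p$ and satisfies $2\beta^2\E\rho(\tau)<d(p')+\varepsilon$.

\emph{Step 4: a continuous threshold.} Reset $b_J$ to $0$, so that $\tau$ is the first $s_j$ with $|X_{s_j}|\geq b_j$. For $m\geq1$ define the threshold $b^{(m)}(t)=\min_j(b_j+m|t-s_j|)$. Its decision time $\tau^{(m)}$ is at most $\tau$. Moreover, for some $j$ we have $|X_{\tau^{(m)}}|\geq b_j$ and $|\tau^{(m)}-s_j|\leq\max_{[0,T]}|X|/m$. Every limit point of $\tau^{(m)}$ is thus a grid time $s_j\leq\tau$ with $|X_{s_j}|\geq b_j$, and so $\tau^{(m)}\to\tau$. Since $X_\tau\neq0$ almost surely, the decisions converge as well. By bounded convergence, both strict inequalities at the end of Step 3 hold for $b^{(m)}$ when $m$ is large. Let $\varepsilon\downarrow0$ and $p'\uparrow p$.
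\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:curve}(i)]
For balanced ${\cal G}$, the function $\rho$ is convex, continuous and strictly increasing. Jensen's inequality and Proposition \ref{prop:upper} give $2\beta^2\rho(T_k)\leq d(p)=2\beta^2\rho(\bar T_k)$.
\end{IEEEproof}

\subsection{Proof of the Lower Bound}
\label{subsec:lower}

For a threshold $b$, let $\tau^+:=\inf\{t:X_t\geq b(t)\}$. Let
\begin{equation}\nonumber
\Lambda_t:=2\beta tX_t/V(t)
\end{equation}
be the log-likelihood ratio of the single observation $X_t$. The next lemma shows that an accurate rule can rarely stop while $\Lambda_t$ is small.

\begin{lemma}\label{lem:error}
Let $b$ be a threshold and $T>0$. For any digraph,
\begin{equation}\label{eq:assoc}
\ER(b)\geq\PP(\tau>T)\,\PP_-(\tau^+\leq T)\geq\PP(\tau>T)\,Q\Big(\frac{b(T)+\beta T}{\sqrt{V(T)}}\Big).
\end{equation}
If ${\cal G}$ is normal, then also
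\begin{equation}\label{eq:naive}
\PP_-(\tau^+\leq T)\geq\E_+\big[e^{-\Lambda_{\tau^+}};\tau^+\leq T\big].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $M_1=\max_{[0,T]}(X-b)$ and $M_2=\min_{[0,T]}(X+b)$. They are limits of nondecreasing functions of finitely many values of $X$. Since $R\geq0$, they are associated by Proposition \ref{prop:gauss}(ii). On $\{M_1\geq0,\ M_2>0\}$ the decision is $D=1$. Hence $\ER(b)\geq\PP_-(M_2>0)\PP_-(M_1\geq0)$, which implies \eqref{eq:assoc}.

Now let ${\cal G}$ be normal. Conditionally on $X_t=y$, the path $(X_s)_{s\leq t}$ is Gaussian. Its covariance is the same under both hypotheses, and its mean is
\begin{equation}\nonumber
\frac{R(s,t)}{V(t)}\,y\pm\beta\Big(s-\frac{tR(s,t)}{V(t)}\Big).
\end{equation}
By \eqref{eq:normal}, the expression in parentheses is nonnegative. The conditional probability of staying below a given curve before time $t$ is therefore at least as large under $\PP_-$ as under $\PP_+$. The density of $X_t$ under $\PP_-$ is $e^{-2\beta ty/V(t)}$ times its density under $\PP_+$.

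Take $\varepsilon>0$ and a finite grid in $(0,T]$. Let $\vartheta$ be the first grid time at which $X\geq b-\varepsilon$. The preceding observations give $\PP_-(\vartheta=t)\geq\E_+[e^{-\Lambda_t};\vartheta=t]$ at each grid time $t$. Summing,
\begin{equation}\nonumber
\PP_-(M_1\geq-\varepsilon)\geq\E_+\big[e^{-\Lambda_\vartheta};\vartheta\leq T\big].
\end{equation}
On $\{\tau^+\leq T\}$, once the grid is fine enough, $\vartheta$ lies between the first passage time of $X$ to $b-\varepsilon$ and $\tau^+$. That passage time increases to $\tau^+>0$ as $\varepsilon\downarrow0$. We obtain \eqref{eq:naive} by applying Fatou's lemma, first as the mesh tends to zero and then as $\varepsilon\downarrow0$.
\end{IEEEproof}

It remains to show that $\Lambda_t$ cannot become large too early, however the time is selected. This takes two lemmas.

\begin{lemma}\label{lem:quantile}
Let $M$ be the maximum of a Gaussian process as in Proposition \ref{prop:gauss}(iv). Suppose that $M\geq Y$, where $Y$ is Gaussian with variance $v>0$. Then $M$ has the law of $\E Y+\sqrt v\,G+\psi(G)$, where $\psi\geq0$ is nonincreasing, $\sqrt v\,z+\psi(z)$ is nondecreasing in $z$, and
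\begin{equation}\nonumber
\Phi(z)\psi(z)\leq\E(M-Y),\qquad\Phi(z)\psi(z)^2\leq\E(M-Y)^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Define $\psi$ by requiring $\E Y+\sqrt v\,z+\psi(z)$ to be the $\Phi(z)$-quantile of $M$. Then $\psi\geq0$ because $M\geq Y$, and $\psi$ is nonincreasing by Proposition \ref{prop:gauss}(iv). We have $\E\psi(G)=\E(M-Y)$. The quantile coupling minimizes the mean square distance between two laws, so $\E\psi(G)^2\leq\E(M-Y)^2$. Restrict these expectations to $\{G\leq z\}$.
\end{IEEEproof}

\begin{lemma}\label{lem:anytime}
Let ${\cal G}$ be normal and $\gamma,\eta>0$. Every finite random time $\tau\geq0$ satisfies
\begin{equation}\nonumber
\E\tau+\frac2\gamma\,\E(\eta-\gamma\tau-Z_\tau)_+\geq\frac\eta\gamma-\frac{4\sigma^2}{\gamma^2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We use only $0<V'\leq\sigma^2$ and the increment bound in \eqref{eq:normal}. After rescaling time and space, we may assume $\gamma=\sigma=1$. Put
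\begin{equation}\nonumber
M_t:=\max_{0\leq s\leq t}\Big(Z_s+\frac{s+t}{2}\Big),\qquad\zeta:=(\eta-\tau-Z_\tau)_+ .
\end{equation}
If $t\geq\tau+2\zeta$, then the choice $s=\tau$ shows that $M_t\geq\eta$. Hence
\begin{equation}\label{eq:occupation}
\E(\tau+2\zeta)\geq\int_0^\infty\PP(M_t<\eta)\,dt .
\end{equation}

Let $O_t:=M_t-t-Z_t=\max_{s\leq t}[Z_s-Z_t-(t-s)/2]\geq0$. For $y\geq0$, the variable $(O_t-y)_+$ is the maximum of this process, lowered by $y$, together with the constant $0$. Proposition \ref{prop:gauss}(iii) compares it with the same functional of a Wiener process, and gives $\E(O_t-y)_+\leq e^{-y}$. Thus $\E O_t^2\leq2$. By Lemma \ref{lem:quantile},
\begin{equation}\nonumber
\PP(M_t<\eta)\geq\PP\big(t+G\sqrt{V(t)}+\chi<\eta\big),\qquad\chi:=\sqrt{2/\Phi(G)} .
\end{equation}
The right side of \eqref{eq:occupation} is therefore at least the mean Lebesgue measure of the set $\{t\geq0:t+G\sqrt{V(t)}+\chi<\eta\}$. We claim that this measure is at least
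\begin{equation}\label{eq:measure}
\eta-\chi-G\sqrt{V(\eta)}-(-G)_+\sqrt\chi .
\end{equation}
If $G\geq0$, the set contains every $t\geq0$ below \eqref{eq:measure}, because $V$ is increasing. If $G<0$ and $\chi\geq\eta$, then \eqref{eq:measure} is nonpositive, because $V(\eta)\leq\eta$. If $G<0$ and $\chi<\eta$, the set contains every $t\geq0$ below $\eta-\chi+|G|\sqrt{V(\eta-\chi)}$, and $\sqrt{V(\eta-\chi)}\geq\sqrt{V(\eta)}-\sqrt\chi$. This proves the claim.

Since $\Phi(G)$ is uniform, $\E\chi=2\sqrt2$ and $\E[\chi;G<0]=2$. By the Cauchy--Schwarz inequality, $\E[(-G)_+\sqrt\chi]\leq1$. The mean of \eqref{eq:measure} is thus at least $\eta-2\sqrt2-1\geq\eta-4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:curve}(ii)]
Let $\ER(b)\leq p$ and $\E\tau<\infty$, and work under $\PP_+$. Define $\zeta=(\log(1/p)-\Lambda_\tau)_+$ on $\{D=1\}$ and $\zeta=0$ elsewhere. On $\{D=1\}$ we have $\tau=\tau^+$. For $y>0$ and $T>0$, Markov's inequality and Lemma \ref{lem:error} give
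\begin{equation}\nonumber
\PP(\tau>T)\,\PP_+(\zeta>y,\ \tau\leq T)\leq\frac{e^{-y}}{p}\,\PP(\tau>T)\,\E_+\big[e^{-\Lambda_{\tau^+}};\tau^+\leq T\big]\leq e^{-y}.
\end{equation}
The law of $\tau$ is continuous, so we can choose $T$ with $\PP(\tau>T)=e^{-y/2}$. Then $\PP_+(\zeta>y)\leq\min(1,2e^{-y/2})$, and hence $\E_+\zeta\leq2+2\log2$.

Consider the curve $c(t):=d(p)V(t)/(2\beta t)$, for which $c(t)-X_t=(d(p)-\Lambda_t)V(t)/(2\beta t)$. Recall that $d(p)\leq\log(1/p)$ and $V(t)\leq\sigma^2t$. On $\{D=1\}$ we thus have $(c(\tau)-X_\tau)_+\leq\sigma^2\zeta/(2\beta)$. On $\{D=-1\}$ we use $c(\tau)\leq\sigma^2\log(1/p)/(2\beta)$ and $-X_\tau\leq\sup_t(-X_t)$. By \eqref{eq:normal} and Proposition \ref{prop:gauss}(iii), this supremum has mean at most $\sigma^2/(2\beta)$. Altogether,
\begin{equation}\label{eq:shortfall}
\E_+(c(\tau)-X_\tau)_+\leq\frac{\sigma^2}{2\beta}\Big(2+2\log2+p\log\frac1p+1\Big)\leq\frac{5\sigma^2}{2\beta}.
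\end{equation}

By Lemma \ref{lem:graph}(iii), $c$ is convex and nonincreasing. By \eqref{eq:waldtime}, $c(\bar T_k)=\beta\bar T_k$. Bounding $c$ from below by its tangent at $\bar T_k$ yields
\begin{equation}\nonumber
c(t)-X_t\geq\gamma\bar T_k-\gamma t-Z_t,\qquad\gamma:=\beta-c'(\bar T_k)\geq\beta .
\end{equation}
Lemma \ref{lem:anytime} with $\eta=\gamma\bar T_k$, together with \eqref{eq:shortfall}, gives $\E\tau\geq\bar T_k-9\sigma^2/\beta^2$.
\end{IEEEproof}

\subsection{Proof of the Delay Formula}
\label{subsec:delay}

To cover digraphs that are not normal, we need a lower bound that uses only \eqref{eq:assoc}. An asymptotic one suffices.

\begin{lemma}\label{lem:strong}
Let ${\cal G}$ be any digraph, $T>0$ and $\ell>2\max_{t\leq T}\rho(t)$. Then
\begin{equation}\nonumber
\liminf_{\beta\to\infty}T_k\big(\beta,e^{-\ell\beta^2}\big)\geq T .
\end{equation}
\end{lemma}

\begin{IEEEproof}
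Put $p=e^{-\ell\beta^2}$. For each large $\beta$, take any threshold with $\ER(b)\leq p$ and $\E\tau<\infty$. Let $t_\beta$ be the smaller of $T$ and a median of $\tau$. For $0<t\leq t_\beta$, \eqref{eq:assoc} gives $b(t)+\beta t\geq Q^{-1}(2p)\sqrt{V(t)}$. We have $Q^{-1}(2p)\sim\beta\sqrt{2\ell}$ and $2\beta t=2\beta\sqrt{\rho(t)V(t)}$. Hence there is $\varepsilon>0$ such that, for large $\beta$,
\begin{equation}\nonumber
b(t)-\beta t\geq\varepsilon\beta\sqrt t\qquad(0<t\leq t_\beta).
\end{equation}
Under $\PP_+$, the event $\{\beta^{-2}\leq\tau\leq t_\beta,\ D=1\}$ thus forces $\sup_{0<t\leq T}|Z_t|/t^{1/3}\geq\varepsilon\beta^{2/3}$. This supremum is almost surely finite by H\"older continuity, and its law does not depend on $\beta$. So the probability of the event tends to zero. For earlier decisions, the Cauchy--Schwarz inequality and \eqref{eq:U} give
\begin{equation}\nonumber
\PP_+(\tau\leq\beta^{-2},\ D=1)^2\leq p\,\E_-\exp\big(4\beta U_{\beta^{-2}}\big)=p\,e^{4n/\sigma^2}\to0 .
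\end{equation}
Also $\PP_+(D=-1)\leq p$. Hence $\PP(\tau\leq t_\beta)\to0$. For large $\beta$, then, $t_\beta$ is not a median and must equal $T$. It follows that $\PP(\tau>T)\to1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:delay}]
As $\beta\to\infty$, $\Tc(\beta,e^{-\ell\beta^2})\to\sigma^2\ell/(2n)$. Lemma \ref{lem:strong} therefore shows that, for every $T>0$,
\begin{equation}\nonumber
\Delta(v_k)\geq T-\frac{\sigma^2}{n}\max_{t\leq T}\rho(t).
\end{equation}
Let $T\to\infty$ and use Lemma \ref{lem:graph}(i)--(ii). The right side tends to $n/(\sigma^2\mu(v_k))$ if ${\cal G}$ is balanced and strongly connected, and to infinity otherwise. In the first case, Theorem \ref{thm:curve}(i) and Lemma \ref{lem:graph}(ii) give the matching upper bound
\begin{equation}\label{eq:gap}
T_k-\Tc\leq\bar T_k-\Tc=\bar T_k-\frac{\sigma^2}{n}\rho(\bar T_k)\leq\frac{n}{\sigma^2\mu(v_k)} .
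\end{equation}
This proves \eqref{eq:delay}, and \eqref{eq:delayinfo} follows from \eqref{eq:psl}.
\end{IEEEproof}

\section{Constant Thresholds}
\label{sec:constant}

The free-response model of \cite{SL14} uses a constant threshold $b\equiv\eta$. Let $\tau_\eta$ and $p_\eta$ denote its decision time and error rate. For normal graphs, its worst-case delay is again $\Delta(v_k)$, up to a term that does not depend on the network.

\begin{theorem}\label{thm:constant}
Let ${\cal G}$ be normal and $\beta>0$. Then
\begin{align*}
\sup_{\eta>0}\big[\E\tau_\eta-\Tc(\beta,p_\eta)\big]&\leq\Delta(v_k)+2\sigma^2/\beta^2,\\
\liminf_{\eta\to\infty}\big[\E\tau_\eta-\Tc(\beta,p_\eta)\big]&\geq\Delta(v_k)-9\sigma^2/\beta^2 .
\end{align*}
\end{theorem}

\begin{IEEEproof}
Write $\Delta=\Delta(v_k)$ and $a=2n\beta^2/\sigma^2$, so that $\Tc=d(p)/a$.

We first bound the decision time. Let $N_\eta\geq\tau_\eta$ be the total time that $X$ spends below $\eta$. Let $s(z)$ be the largest root of $\beta s+z\sqrt{V(s)}=\eta$. Since $X_t$ has the law of $\beta t+G\sqrt{V(t)}$ under $\PP_+$, Fubini's theorem gives $\E_+N_\eta\leq\E s(G)$. For $z>0$, adding and subtracting the equations for $s(z)$ and $s(-z)$ yields
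\begin{equation}\nonumber
s(z)+s(-z)-\frac{2\eta}\beta=\frac{z^2}{\beta^2}\,\frac{V(s(-z))-V(s(z))}{s(-z)-s(z)}\leq\frac{z^2}{\beta^2}V'(s(z)),
\end{equation}
where the inequality uses concavity. As $V'$ decreases from $\sigma^2$ to $\sigma^2/n$, we conclude that
\begin{equation}\label{eq:time}
\E_+N_\eta\leq\frac\eta\beta+\frac{\sigma^2}{2\beta^2},\qquad
\limsup_{\eta\to\infty}\Big(\E_+N_\eta-\frac\eta\beta\Big)\leq\frac1a .
\end{equation}

We next bound the error rate. Work under $\PP_-$. Let $h=\sigma^2/(4n\beta)^2$, and let $M_t$ be the maximum of $X$ on $[(t-h)_+,t]$. If $X$ ever reaches $\eta$, then $M_t\geq\eta$ on an interval of length $h$. Thus
\begin{equation}\nonumber
h\,p_\eta\leq\int_0^\infty\PP_-(M_t\geq\eta)\,dt .
\end{equation}
By \eqref{eq:normal} and Proposition \ref{prop:gauss}(iii), $\E_-(M_t-X_t)\leq m:=\beta h+\sigma\sqrt{2h/\pi}$. Lemma \ref{lem:quantile}, applied with $Y=X_t$, then gives $\psi(0)\leq2m$. Suppose that $\eta':=\eta-2m>0$. Since $V(t)\leq\sigma^2(t+\Delta)/n$,
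\begin{equation}\nonumber
\PP_-(M_t\geq\eta)\leq Q\Big(\frac{\eta'+\beta t}{\sqrt{V(t)}}\Big)\leq Q\Big(\frac{\eta'+\beta t}{\sigma\sqrt{(t+\Delta)/n}}\Big).
\end{equation}
Consider a DDM with drift $-\beta$ and variance rate $\sigma^2/n$, started from a centered Gaussian point of variance $\sigma^2\Delta/n$. The last expression is the probability that it lies above $\eta'$ at time $t$. From the starting point $\eta'+y$, its mean time above $\eta'$ is $e^{ay/\beta}/a$ for $y\leq0$, and $1/a+y/\beta\leq e^{ay/\beta}/a$ for $y>0$. Averaging over the starting point gives $h\,p_\eta\leq a^{-1}e^{a\Delta-a\eta'/\beta}$. Now $ah=1/(8n)$ and $2am/\beta=1/(4n)+\sqrt{2/\pi}\leq1$. Therefore
\begin{equation}\label{eq:errconst}
p_\eta\leq22n\,e^{a\Delta-a\eta/\beta}.
\end{equation}
This also holds if $\eta'\leq0$, since the right side then exceeds one.

For $p\leq1/2$ we have $\log(1/p)-d(p)=2p\log(1/p)-(1-2p)\log(1-p)\leq2/e+1/4<1$. For $p>1/2$ the bound $\log(1/p)-d(p)<1$ is immediate. Hence \eqref{eq:errconst} implies
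\begin{equation}\label{eq:eta}
\frac\eta\beta\leq\Tc(\beta,p_\eta)+\Delta+\frac{1+\log(22n)}{a}.
\end{equation}
The last term is at most $1.2\,\sigma^2/\beta^2$ for $n\geq2$. With \eqref{eq:time}, this proves the first assertion.

By \eqref{eq:errconst}, $p_\eta\to0$ as $\eta\to\infty$. The identity in \eqref{eq:gap} and Lemma \ref{lem:graph}(ii) then give
\begin{equation}\label{eq:limit}
\bar T_k(\beta,p_\eta)-\Tc(\beta,p_\eta)\to\Delta .
\end{equation}
The second assertion follows from $\E\tau_\eta\geq T_k(\beta,p_\eta)$ and \eqref{eq:curve}.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

\subsection{Classes of Normal Graphs}

Table \ref{tab:delays} evaluates \eqref{eq:delayinfo} for the families compared in \cite{PSL12}, with all edge weights equal to $\alpha$. The center of a star has delay below $1/(2\alpha)$ regardless of $n$. The delay of a leaf grows linearly in $n$, and that of a node in a ring or a path grows quadratically. By \eqref{eq:curve}, the speed-accuracy curves of a node in a normal digraph and in its mirror differ by at most $9\sigma^2/\beta^2$, because the variances coincide.

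\begin{table}[h]
\centering
\caption{Worst-case decision delays, $n\geq3$}
\label{tab:delays}
\begin{tabular}{l l}
\hline
{\bf Node} & $\Delta(v_k)$\\
\hline
Complete graph, or center of an undirected star & $(n-1)/(2\alpha n)$\\
Leaf of an undirected star & $(n^2-n-1)/(2\alpha n)$\\
Undirected ring & $(n^2-1)/(24\alpha)$\\
Directed ring & $(n^2-1)/(12\alpha)$\\
$k$-th node of an undirected path & $(n^2-1)/(24\alpha)+(2k-n-1)^2/(8\alpha)$\\
\hline
\end{tabular}
\end{table}

\subsection{Decisions Under a Strong Signal}

Let ${\cal G}$ be normal, fix $\ell>0$, and put $p_\beta=e^{-\ell\beta^2}$. By Theorem \ref{thm:curve},
\begin{equation}\label{eq:strong}
\lim_{\beta\to\infty}T_k(\beta,p_\beta)=\rho^{-1}(\ell/2).
\end{equation}
This limit shows why Theorem \ref{thm:delay} concerns the worst case, and why Theorem \ref{thm:curve} allows time-varying thresholds.

\begin{example}[the ranking can depend on the required accuracy]
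As $t\to0$, we have $V(t)=\sigma^2(t-L_{kk}t^2+O(t^3))$. For small $\ell$, the limit \eqref{eq:strong} is therefore smaller at the node of larger degree. For large $\ell$, it is smaller at the node of larger information centrality, by \eqref{eq:mu} and \eqref{eq:psl}.

The two orders can disagree. Take the unweighted path $v_1,\ldots,v_7$ and attach an eighth node to $v_2$. The node $v_2$ has degree $3$ and total resistance $17$ to the other nodes, while $v_4$ has degree $2$ and total resistance $15$. Thus, for large $\beta$, the node $v_2$ is strictly faster than $v_4$ when $\ell$ is small, and strictly slower when $\ell$ is large.
\end{example}

\begin{example}[constant thresholds can take almost twice as long]
Take the complete graph with $\alpha=1/(2n)$ and $\sigma=1$, so that $V(t)=t/n+(1-1/n)(1-e^{-t})$. Let $T=\sqrt n$ and $\ell=2\rho(T)$. Then $T_k(\beta,p_\beta)\to T$.

Consider constant thresholds $\eta_\beta$ with error rates at most $p_\beta$, along any sequence $\beta\to\infty$ for which $\eta_\beta/\beta\to y\in[0,\infty]$. By \eqref{eq:time}, $y\geq T$. Under $\PP_+$ we have $X_t/\beta\to t$ locally uniformly, so the decision time tends to $y$ in probability. In particular, its mean has limit inferior at least $y$. Applying \eqref{eq:assoc} at the time $t=\log n<T$ gives
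\begin{equation}\nonumber
y\geq\sqrt{2\ell V(t)}-t=2T\sqrt{V(t)/V(T)}-t=(2-o(1))\,T\qquad(n\to\infty).
\end{equation}
Time-varying thresholds are known to be advantageous for a single decision maker who is unsure of the signal strength \cite{FSS18}. Here the signal strength is known, and the advantage is caused by the network.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

This paper related the location of a unit in a network of coupled DDMs to its performance in free-response decisions with symmetric thresholds. In balanced strongly connected digraphs, the certainty index of \cite{PSL12} determines exactly the largest delay of an optimally thresholded unit relative to the centralized SPRT. In normal digraphs this delay is a function of information centrality, and the variance of a unit determines its whole speed-accuracy curve up to an error that is independent of the network. We do not know whether the lower bound in \eqref{eq:curve} holds with a universal constant for all balanced digraphs, or whether the term $2\sigma^2/\beta^2$ can be removed from Theorem \ref{thm:constant}.

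\appendix

We prove that the constant in \eqref{eq:curve} cannot be smaller than $1/2$. Take the complete graph with weights $\alpha$, fix $\beta$, and work under $\PP_+$ with the notation of Section \ref{sec:constant}. Let $Y_\eta$ be the time that $X$ spends below $\eta$ after first reaching $\eta$. Then $\tau_\eta\leq N_\eta-Y_\eta$. Since $T_k(\beta,p_\eta)\leq\E\tau_\eta$, the estimates \eqref{eq:time}, \eqref{eq:eta} and \eqref{eq:limit} give
\begin{equation}\label{eq:sharp}
\limsup_{\eta\to\infty}\big[\bar T_k(\beta,p_\eta)-T_k(\beta,p_\eta)\big]
\geq\limsup_{\eta\to\infty}\E_+Y_\eta-\frac{\sigma^2}{2\beta^2}\,\frac{2+\log(22n)}{n}.
\end{equation}

Fix $w>0$, and for $t\geq w$ put $P_t:=\max_{t-w\leq s\leq t}(X_s-X_t)$. For $h\leq w$, \eqref{eq:Z} gives $\Var(Z_{s+h}-Z_s)\geq V(h)\geq\sigma^2e^{-2n\alpha w}h$. By Proposition \ref{prop:gauss}(iii),
\begin{equation}\nonumber
\E_+P_t\geq m(w,\alpha):=\E\max_{0\leq h\leq w}\big(\sigma e^{-n\alpha w}B_h-\beta h\big).
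\end{equation}
The second moments of $P_t$ are bounded uniformly in $t$, by the estimate on $O_t$ in the proof of Lemma \ref{lem:anytime}. A time $t$ counts toward $Y_\eta$ for every positive $\eta\in(X_t,X_t+P_t]$. Hence, for $H>0$,
\begin{equation}\nonumber
\int_0^HY_\eta\,d\eta\geq\int_w^\infty P_t\,{\bf 1}\{X_t\geq0,\ X_t+P_t\leq H\}\,dt .
\end{equation}
Fix $\varepsilon\in(0,1/2)$. As $H\to\infty$, the indicator tends to one in probability, uniformly for $\varepsilon H\leq\beta t\leq(1-\varepsilon)H$. Take expectations, divide by $H$, and let $H\to\infty$ and then $\varepsilon\to0$. This gives $\limsup_{\eta\to\infty}\E_+Y_\eta\geq m(w,\alpha)/\beta$.

Finally, $m(w,\alpha)\to\sigma^2/(2\beta)$ if first $\alpha\to0$ and then $w\to\infty$. For large $n$ and small $\alpha$, the right side of \eqref{eq:sharp} therefore exceeds any given number below $\sigma^2/(2\beta^2)$.

\end{document}
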